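\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{A Short Proof of $O(\varepsilon^{-7/4})$ Convergence for the\\ Nonconvex Heavy-ball Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okamura, Marumo, and Takeda proved that, for a nonconvex function with Lipschitz gradient and Hessian, a weighted average of the heavy-ball trajectory becomes $\varepsilon$-stationary in $O(\varepsilon^{-7/4})$ time.
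Their proof compares the gradient at the average with the average of the gradients and estimates the resulting multiple integrals.
We give a proof that needs neither step.
It rests on one identity: the velocity plus a suitable multiple of the gradient at the average solves a damped linear equation, forced by a single Taylor remainder.
We obtain the same leading constant, together with an explicit lower-order term that is valid for every time horizon.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
  \min_{x\in\R^d} f(x)
\]
for a twice differentiable function $f\colon\R^d\to\R$ that is bounded below but need not be convex.
The goal is an $\varepsilon$-stationary point, meaning a point where the gradient has norm at most $\varepsilon$.
When the gradient and Hessian are Lipschitz continuous, momentum methods with restarts find one using $O(\varepsilon^{-7/4})$ gradients~\cite{LL,MT1,MT2}.

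Okamura, Marumo, and Takeda~\cite{OMT} showed that no restart is needed in continuous time.
They ran Polyak's heavy-ball ordinary differential equation (ODE)~\cite{Polyak} up to time $T$ with friction of order $T^{-1/7}$.
For an exponentially weighted average $\bar x$ of the solution $x$, they proved that $\min_{0\le t\le T}\norm{\nabla f(\bar x(t))}=O(T^{-4/7})$.
Their proof treats $\bar x(t)$ as an integral over the whole past, and most of its work goes into controlling the distances between all pairs of past positions.

\paragraph{Our contribution.}
We prove their theorem, with the same friction, average, and leading constant, by treating $\bar x$ as the solution of a first-order ODE.
The proof bounds three quantities in turn.
A \emph{residual}, which measures how far the velocity is from a negative multiple of $\nabla f(\bar x)$, is bounded by the \emph{lag} $x-\bar x$.
The lag is bounded by the velocity, and the velocity by the initial energy.
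Each bound takes one differentiation, and no multiple integral occurs.

\paragraph{Notation.}
We use $\inprod{\cdot}{\cdot}$ for the Euclidean inner product and $\norm{\cdot}$ for the associated vector and operator norms.
Dots denote time derivatives, and the argument $t$ is usually omitted.

\section{Related Work}

\paragraph{The original proof.}
The argument of~\cite{OMT} starts from a continuous version of a Jensen-type inequality of Marumo and Takeda~\cite[Lemma~3.1]{MT1}.
The difference between $\nabla f(\bar x(t))$ and the averaged gradient is bounded by the variance of the past trajectory.
This variance is rewritten in terms of pairwise distances and then bounded by a triple integral of the squared speed.
The order of integration is exchanged, the resulting kernel is estimated, and a second exchange handles the integral over $t$.
Lemmas~\ref{lem:residual} and~\ref{lem:lag} below replace all of these steps.
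From~\cite{OMT} we retain the choice of weight and friction, the use of the classical energy estimate (Lemma~\ref{lem:energy}), and the final averaging over time.

\paragraph{Later analyses.}
Ushiyama and Sato~\cite{US} obtained the rate $O(T^{-4/7})$ with friction proportional to $t^{-1/7}$, so that $T$ need not be known in advance.
They combine the pairwise inequality of~\cite{OMT} with the dual of a performance estimation problem.
Hermant et al.~\cite{Hermant} adapted the averaging argument to a Nesterov method with random parameters.
Both works build on the original proof to treat other dynamics and to obtain discrete algorithms.
We know of no earlier simplification of the proof itself.
Table~\ref{tab:proofs} compares the analyses of the ODE.

\begin{table}[t]
\centering
\caption{Proofs of the rate $O(T^{-4/7})$ for the heavy-ball ODE.}
\label{tab:proofs}
\smallskip
\small
\begin{tabular}{@{}llll@{}}
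\toprule
 & Friction & Points compared & Main tools besides energy\\
\midrule
\cite{OMT} & $\Theta(T^{-1/7})$ & Pairs of past positions & Jensen-type bound, kernel integrals\\
\cite{US} & $\Theta(t^{-1/7})$ & Pairs of past positions & Jensen-type bound, duality\\
This paper & $\Theta(T^{-1/7})$ & $x(t)$ and $\bar x(t)$ & Two differential inequalities\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implicit gradient transport.}
The cancellation in Lemma~\ref{lem:residual} is a continuous-time form of the implicit gradient transport of Arnold et al.~\cite{Arnold}.
In that technique, gradients are queried at extrapolated points so that their running average tracks the gradient at the current iterate.
Cutkosky and Mehta~\cite[Section~3]{CM} showed that, for a Lipschitz Hessian, the tracking error obeys a linear recursion driven by noise and Taylor remainders.
They kept the remainders small by normalizing the steps.
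Our observation is that the unmodified heavy-ball ODE already has this structure if $\bar x$ is read as the iterate and $x$ as the extrapolated point.
Energy dissipation then takes the place of normalization.

\section{Analysis of Heavy-ball ODE}\label{sec:analysis}

For a constant $\alpha>0$ and a point $x_0\in\R^d$, the heavy-ball ODE started at rest is
\begin{equation}\label{eq:ode}
  \ddot x+\alpha\dot x=-\nabla f(x),\qquad x(0)=x_0,\qquad \dot x(0)=0.
\end{equation}
We work under the hypotheses of~\cite{OMT}.

\begin{assumption}\label{asm}
The function $f$ is twice differentiable and bounded below, and there are constants $L_1,L_2>0$ such that
\textup{(a)} $\nabla f$ is $L_1$-Lipschitz and
\textup{(b)} $\nabla^2 f$ is $L_2$-Lipschitz on $\R^d$.
\end{assumption}

Put $\Delta_f\coloneqq f(x_0)-\inf f$.
If $\Delta_f=0$, the trajectory rests at the minimizer $x_0$, so we suppose that $\Delta_f>0$.

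\subsection{Regularity of the Solution and Its Average}

By Assumption~\ref{asm}(a), equation~\eqref{eq:ode} is a first-order system in $(x,\dot x)$ with a globally Lipschitz right-hand side.
It therefore has a unique $C^2$ solution on $[0,\infty)$.
We make no further use of $L_1$.
The average introduced in~\cite{OMT} is
\begin{equation}\label{eq:average}
  \bar x(t)\coloneqq\frac{\alpha}{e^{\alpha t}-1}\int_0^t e^{\alpha s}x(s)\dd s\quad(t>0),
  \qquad \bar x(0)\coloneqq x_0.
\end{equation}
It is $C^1$ for $t>0$.
It is also continuous at $0$, because $\norm{\bar x(t)-x_0}\le\max_{0\le s\le t}\norm{x(s)-x_0}$.

\subsection{Convergence Rate}

\begin{theorem}\label{thm}
Under Assumption~\ref{asm}, let $T>0$ and take $\alpha=(3L_2)^{2/7}(\Delta_f/T)^{1/7}$ in~\eqref{eq:ode} and~\eqref{eq:average}.
Then
\begin{equation}\label{eq:rate}
  \min_{0\le t\le T}\norm{\nabla f(\bar x(t))}
  \le\frac76(3L_2)^{1/7}\Bigl(\frac{\Delta_f}{T}\Bigr)^{4/7}\Bigl(1+\frac{2}{\alpha T}\Bigr).
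\end{equation}
\end{theorem}

The right-hand side of~\eqref{eq:rate} equals
\[
  \frac76(3L_2)^{1/7}\Bigl(\frac{\Delta_f}{T}\Bigr)^{4/7}
  +\frac73(3L_2)^{-1/7}\Delta_f^{3/7}\,T^{-10/7}.
\]
This is the bound of~\cite[Theorem~1]{OMT}, with its $O(T^{-10/7})$ term made explicit.
In particular, a horizon $T=O(\varepsilon^{-7/4})$ suffices to reach an $\varepsilon$-stationary point.

\subsection{Proof of Theorem~\ref{thm}}

Let $h(t)\coloneqq(1-e^{-\alpha t})/\alpha$.
For $t>0$, we have
\begin{equation}\label{eq:h}
  0<h\le\frac1\alpha,\qquad \dot h+\alpha h=1,\qquad h\,\dot{\bar x}=x-\bar x,
\end{equation}
where the last relation comes from differentiating~\eqref{eq:average}.
If the gradient were a constant vector $g$, the velocity would be exactly $-hg$.
This suggests comparing $\dot x$ with $-h\nabla f(\bar x)$, so we define the residual and the lag by
\[
  r\coloneqq\dot x+h\nabla f(\bar x),\qquad u\coloneqq x-\bar x.
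\]
Both are continuous on $[0,T]$, are $C^1$ on $(0,T]$, and vanish at $t=0$.
The differential inequalities below can thus be integrated over $[0,T]$, by integrating over $[\delta,T]$ and letting $\delta\downarrow0$.

The first lemma contains the main idea.

\begin{lemma}\label{lem:residual}
$\displaystyle\int_0^T\norm{r}\dd t\le\frac{L_2}{2\alpha}\int_0^T\norm{u}^2\dd t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ode} and~\eqref{eq:h},
\begin{equation}\label{eq:key}
\begin{aligned}
  \dot r+\alpha r
  &=(\ddot x+\alpha\dot x)+(\dot h+\alpha h)\nabla f(\bar x)+\nabla^2f(\bar x)\,h\dot{\bar x}\\
  &=-\nabla f(\bar x+u)+\nabla f(\bar x)+\nabla^2f(\bar x)\,u.
\end{aligned}
\end{equation}
This equals $\int_0^1\bigl(\nabla^2f(\bar x)-\nabla^2f(\bar x+\theta u)\bigr)u\dd\theta$, whose norm is at most $\frac{L_2}{2}\norm{u}^2$ by Assumption~\ref{asm}(b).
The function $\norm{r}$ is locally Lipschitz on $(0,T]$, and for almost every $t$,
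\[
  \ddt\norm{r}+\alpha\norm{r}\le\norm{\dot r+\alpha r}\le\frac{L_2}{2}\norm{u}^2.
\]
Indeed, the left-hand side is $\inprod{r/\norm{r}}{\dot r+\alpha r}$ where $r\ne0$, and it vanishes at any zero of $r$ where $\norm{r}$ is differentiable.
Integrating and using $r(0)=0$ proves the claim.
\end{proof}

The second lemma is the standard $L^2$ estimate for a damped linear equation, applied to the lag.

\begin{lemma}\label{lem:lag}
$\displaystyle\int_0^T\norm{u}^2\dd t\le\frac1{\alpha^2}\int_0^T\norm{\dot x}^2\dd t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:h}, we have $\dot u=\dot x-u/h$ and $1/h\ge\alpha$.
Hence
\[
  \ddt\norm{u}^2+\alpha\norm{u}^2
  \le2\inprod{u}{\dot x}-\alpha\norm{u}^2
  \le\frac1\alpha\norm{\dot x}^2,
\]
where the last step is $\norm{\dot x-\alpha u}^2\ge0$.
Now integrate and use $u(0)=0$.
\end{proof}

The third lemma is the classical dissipation of energy, which is also used in~\cite{OMT}.

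\begin{lemma}\label{lem:energy}
$\displaystyle\int_0^T\norm{\dot x}^2\dd t\le\frac{\Delta_f}{\alpha}$.
\end{lemma}

\begin{proof}
The energy $f(x)+\frac12\norm{\dot x}^2$ starts at $f(x_0)$ and is never below $\inf f$.
By~\eqref{eq:ode}, its derivative is $\inprod{\nabla f(x)+\ddot x}{\dot x}=-\alpha\norm{\dot x}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $m$ be the minimum in~\eqref{eq:rate}, and let $H\coloneqq\int_0^Th\dd t$.
Chaining the three lemmas gives $\int_0^T\norm{r}\dd t\le L_2\Delta_f/(2\alpha^4)$.
Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give $\int_0^T\norm{\dot x}\dd t\le\sqrt{T\Delta_f/\alpha}$.
Since $h\nabla f(\bar x)=r-\dot x$, it follows that
\begin{equation}\label{eq:main}
  \alpha Hm
  \le\alpha\int_0^T\bigl(\norm{\dot x}+\norm{r}\bigr)\dd t
  \le\sqrt{\alpha T\Delta_f}+\frac{L_2\Delta_f}{2\alpha^3}.
\end{equation}
For the chosen $\alpha$, the right-hand side is $(1+\frac16)\,T\,(3L_2)^{1/7}(\Delta_f/T)^{4/7}$.

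It remains to bound $T/(\alpha H)$.
Integrating $\dot h+\alpha h=1$ gives $T=\alpha H+h(T)$.
Since $h$ is concave and $h(0)=0$, we also have $H\ge Th(T)/2$.
Therefore $T/(\alpha H)\le1+2/(\alpha T)$, and~\eqref{eq:rate} follows.
\end{proof}

\section{Discussion and Future Work}

The three lemmas use the weight only through the relations~\eqref{eq:h}.
For this reason they also cover the horizon-free friction $\alpha(t)=ct^{-1/7}$, $c>0$, of Ushiyama and Sato~\cite{US}.
Let $x\in C^1[0,T]\cap C^2(0,T]$ solve~\eqref{eq:ode} with this friction, and put
\[
  A(t)\coloneqq\int_0^t\alpha(s)\dd s,\qquad
  h(t)\coloneqq\int_0^te^{A(s)-A(t)}\dd s,\qquad
  \bar x(t)\coloneqq\frac{\int_0^te^{A(s)}x(s)\dd s}{\int_0^te^{A(s)}\dd s}.
\]
Then~\eqref{eq:h} and~\eqref{eq:key} hold with $\alpha(t)$ in place of $\alpha$; the bound $h(t)\le1/\alpha(t)$ follows from $A(t)-A(s)\ge\alpha(t)(t-s)$.
Since $\alpha(t)\ge\alpha(T)$ on $(0,T]$, the three lemmas and~\eqref{eq:main} hold with $\alpha(T)$ in place of $\alpha$.
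Moreover, $\alpha$ decreases while $\dot h=1-\alpha h\ge0$, so Chebyshev's integral inequality gives
\[
  T-\frac1{\alpha(T)}\le T-h(T)=\int_0^T\alpha(t)h(t)\dd t\le\frac{A(T)}{T}H=\frac76\alpha(T)H.
\]
Substituting this into~\eqref{eq:main} yields, as $T\to\infty$,
\[
  \min_{0\le t\le T}\norm{\nabla f(\bar x(t))}
  \le\frac76\Bigl(\sqrt{c\Delta_f}+\frac{L_2\Delta_f}{2c^3}\Bigr)T^{-4/7}+O(T^{-10/7}).
\]
This recovers the rate stated in~\cite[Remark~2]{US} for the averaging window $[0,t]$, with a smaller leading constant.

Our results are confined to continuous time.
The identity~\eqref{eq:key} has a discrete relative in~\cite{CM}, but the energy of a discrete momentum method need not decrease on a nonconvex function.
The algorithms of~\cite{Hermant} and~\cite{US} overcome this difficulty by randomization and by velocity control, respectively.
It would be interesting to know whether a residual recursion can shorten their analyses as well.

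\end{document}
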